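# Removing the Asymptotic Bias of Joint-Mode and Mean-Field Predictions in Bayesian Neural Networks with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian neural network with latent variables (BNN+LV) gives every observation its own unobserved input. Yacoby, Pan and Doshi-Velez (2022) showed that the joint posterior mode of this model is asymptotically biased, linked the bias to failures of mean-field variational inference, and suggested that no change of the latent prior can remove it. We determine when such a change succeeds, for well-specified LeakyReLU networks with scalar output and known Gaussian noise. First, no exchangeable prior makes the joint mode consistent for all networks. Second, we characterize the independent priors that do, and likewise those that make Gaussian variational inference consistent, when the weights are point-estimated over compact sets and the priors obey a moment bound. Consistency for all networks holds if and only if *maximizing* over the latent variable, averaged across the priors, converges to *integrating* it out. This forces the priors to differ between observations and the variational factors to shrink to points. Third, such priors exist. We give explicit random Gaussian mixtures, independent of the data and equal in expectation to the original prior, under which both the joint mode and the global optimum of the ordinary mean-field ELBO recover the true predictive distribution, for every fixed architecture and every ground-truth.

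## 1. Introduction

Decisions based on a regression model often depend on the shape of its noise. BNN+LVs (Wright, 1999; Depeweg et al., 2018) learn this shape by feeding a random input to the network:

$$W\sim p(W),\qquad z_n\sim \mathcal N(0,I),\qquad \epsilon_n\sim\mathcal N(0,1),\qquad y_n=f(x_n,z_n;W)+\epsilon_n. \tag{1}$$

Integrating out $z_1,\dots,z_N$ is expensive, so one usually optimizes a point or a Gaussian factor for each of them.

Yacoby et al. (2022) proved that the joint posterior eventually prefers other weights and latent inputs to the ground-truth. They found similar behavior in mean-field variational inference experimentally, and proposed constraints to reduce it. They also asked whether the model itself could be altered to remove the bias, and expected that it could not. A fixed prior keeps pulling on every $z_n$, while a prior that flattens with $N$ leads to the incidental parameters problem.

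We show that this expectation is right for priors that treat all observations alike, and wrong in general. All results concern data drawn from model (1) with a fixed LeakyReLU network and scalar output. Our contributions are:

**A. (Exchangeable Priors) No exchangeable prior repairs the joint mode.** A single two-parameter network defeats all of them, including hierarchical priors and priors that depend on $N$ (Theorem 1).

**B. (Characterization) For independent priors, we give a necessary and sufficient condition for consistency.** The result covers the joint mode and Gaussian variational objectives with arbitrary per-observation regularizers. It concerns consistency for all networks, with weights point-estimated over compact sets, and sufficiency uses a moment bound. The condition is that the averaged objective converges to the log marginal likelihood, up to a constant. It cannot hold if the observations share a bounded number of priors (Theorem 2).

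**C. (Method) We construct priors that remove the bias of both the joint mode and mean-field inference.** The variational family, the ELBO and the Gaussian weight prior are unchanged. At a global optimum, the squared Hellinger error of the predictive distribution is $O_P(\sqrt{\log N/N})$. In aggregate, the inferred latent inputs also become independent of $x$ and distributed as $\mathcal N(0,I)$. These are the two properties that Yacoby et al. impose as constraints (Theorem 3).

## 2. Related Work

**Joint maximization over latent variables.** Its inconsistency goes back to Neyman and Scott (1948). Bryant and Williamson (1978) analyzed hard assignment in mixtures, and Theorem 1 exploits the same sorting effect. The h-likelihood literature seeks a scale for the latent variables on which joint maximization behaves well (Lee and Nelder, 1996; Meng, 2009). Arellano and Bonhomme (2009) characterize bias-reducing priors when the latent variables are integrated out and each is observed many times. Here each is optimized and is observed once.

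**Consistency of variational inference.** Westling and McCormick (2019) study variational estimators as M-estimators, and we adopt that view. Yacoby et al. (2020) and Shekhovtsov et al. (2022) show how the ELBO favors models whose posteriors suit the variational family. Known remedies send the output noise to zero (Dai and Wipf, 2019), use a growing number of importance samples (Chérief-Abdellatif et al., 2025), or add indirect inference (Balke et al., 2026). We change only the latent prior.

**Random maxima.** Our construction rests on a known identity: the maximum of a function perturbed by a Gumbel process equals its log-partition function plus noise. This identity underlies perturb-and-MAP (Papandreou and Yuille, 2011; Hazan and Jaakkola, 2012), A* sampling (Maddison et al., 2014) and the Poisson functional representation (Li and El Gamal, 2018). Perturbed maxima have also been used for learning with missing data (Shpakova and Bach, 2016). We add a realization as a smooth proper prior, guarantees for the joint mode and the Gaussian ELBO, and a converse.

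Choice theory derives the same logit structure from axioms such as independence of irrelevant alternatives (McFadden, 1974; Yellott, 1977; Dagsvik, 1994). Our converse derives it from statistical consistency alone, which to our knowledge is new. Its proof borrows from the characterization of the logarithmic score (Bernardo, 1979) and from Hoeffding's (1953) study of expected order statistics.

## 3. Background and Notation

**Model.** Let $x\in\mathbb R^D$, $z\in\mathbb R^K$ and $y\in\mathbb R$. The network $f$ has any finite depth and widths, with LeakyReLU slope $\alpha\in[0,1)$. The latent and output variances are known, and we rescale them to one. Data are i.i.d. from (1) with weights $W^*$, and $\mathbb E|x|^2<\infty$.

Write $\gamma=\mathcal N(0,I_K)$, let $\phi$ be the standard normal density on $\mathbb R$, and set

$$\ell_n(z,W)=\log\phi\big(y_n-f(x_n,z;W)\big)\le 0,\qquad p_W(y|x)=\int\phi\big(y-f(x,z;W)\big)\,d\gamma(z).$$

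With $p_*=p_{W^*}$, the predictive error of a conditional density $p$ is

$$h^2(p)=\mathbb E_x\int(\sqrt p-\sqrt{p_*})^2\,dy.$$

We abbreviate $q(u)=\int u\,dq$ and $\Lambda(u)=\log\int e^u\,d\gamma$. The continuous compactly supported functions on $\mathbb R^K$ are denoted $C_c$.

**Priors used for inference.** When we take a mode, a *prior* is any nonzero, nonnegative, upper semicontinuous function that vanishes at infinity. This includes the usual densities and all probability mass functions.

**Inference schemes.** Let $\mathcal G$ be the set of Gaussian laws on $\mathbb R^K$, including degenerate ones. A *regularizer* is a function $R:\mathcal G\to(-\infty,\infty]$, not identically infinite, whose sublevel sets are weakly compact. A *scheme* is an array of regularizers $R_{N,n}$, $n\le N$, chosen before seeing the data. It maximizes

$$\log p(W)+\sum_{n=1}^N\Big[\mathbb E_{q_n}\ell_n(z,W)-R_{N,n}(q_n)\Big] \tag{2}$$

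over $W$ and $q_1,\dots,q_N\in\mathcal G$. We usually suppress the index $N$. Independent priors $\rho_n$ give two main examples:

- **Joint mode:** $R_n(\delta_z)=-\log\rho_n(z)$, and $R_n=\infty$ off the point masses.
- **Mean-field ELBO:** for a probability measure $\rho_n$, take $R_n(q)=D_{\rm KL}[q\|\rho_n]$ on diagonal Gaussians, and $R_n=\infty$ elsewhere.

Full covariances and reweighted KL terms are covered as well.

**Universal consistency.** A scheme is *universally consistent* if $h(p_{\widehat W})\to0$ in probability, uniformly over the maximizers $\widehat W$ of (2). This must hold for every architecture, every compact set $\mathcal W$ of allowed weights, every positive continuous $p(W)$ on $\mathcal W$, every $W^*\in\mathcal W$ and every input law with finite second moment.

## 4. Asymptotic Bias under Exchangeable Priors

We begin with a small network that shows why the natural repairs fail. Let $g(z)$ be the first coordinate of $z$ clipped to $[0,1]$, which one hidden layer can compute.

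**Theorem 1 (Asymptotic Bias of the Joint Mode under Exchangeable Priors).** *Let $f(x,z;W)=a\,g(z)+b$, with a uniform prior for $W=(a,b)$ on $[0,\frac13]\times[-1,1]$, and let $W^*=(\frac16,0)$. Almost surely, for all large $N$ and every exchangeable prior $\rho(z_1,\dots,z_N)$, the joint posterior has a mode with $a=\frac13$. If $p(W)$ is instead a positive, continuous, strictly increasing function of $a$, then every mode has $a=\frac13$.*

Appendix A contains the proof. An exchangeable prior lets the mode sort the latent inputs to match the outputs at no cost. The latent inputs then absorb output noise, and the fitted model attributes four times too much variance to them. Penalties on the empirical distribution of $z_1,\dots,z_N$ are exchangeable, so they do not help.

## 5. Characterizing the Priors that Remove the Bias

We now let the priors differ between observations. For a test log-likelihood $u$, define

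$$\Psi_N(u)=\frac1N\sum_{n=1}^N\max_{q\in\mathcal G}\big[q(u)+\psi_n(q)\big],\qquad \psi_n=\min R_n-R_n .$$

This is the quantity that the scheme uses in place of the log marginal likelihood $\Lambda(u)$, normalized so that $\Psi_N(0)=0$. To keep a few remote priors from dominating the objective, we assume that there are minimizers $q_n^0$ of $R_n$ with

$$\sup_N\frac1N\sum_{n=1}^N\mathbb E_{q_n^0}|z|^4<\infty. \tag{3}$$

**Theorem 2 (Characterization of Universally Consistent Schemes).** *For a scheme satisfying (3), the following are equivalent.*

*(a) The scheme is universally consistent.*

*(b) $\Psi_N(u)\to\Lambda(u)$ for every $u\in C_c$.*

*(c) For every $u\in C_c$ and every choice of maximizers $\widehat q_n$ of $q(u)-R_n(q)$, the average $\frac1N\sum_n\widehat q_n$ converges weakly to the exact posterior $e^{u-\Lambda(u)}\gamma$.*

*Even without (3), condition (a) implies (b), (c) and the following.*

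*(d) The number of distinct regularizers among $R_{N,1},\dots,R_{N,N}$ tends to infinity.*

*(e) For every $u\in C_c$ and $\delta>0$, the fraction of $n$ with $\operatorname{tr}\operatorname{Cov}(\widehat q_n)\ge\delta$ tends to zero.*

Appendix B contains the proof. By (d), no i.i.d. prior makes Gaussian variational inference universally consistent, whatever its shape, its KL weight or its dependence on $N$. By (c) and (e), a consistent scheme represents latent uncertainty entirely through variation among its priors, since the individual factors shrink to points.

**Idea of the proof.** The hard direction is (a) ⇒ (b). Consistency makes the limiting objective a proper scoring rule, but many scoring rules are proper. We narrow them down in three stages.

1. Networks with two output levels force the differences between regional maxima of a randomly chosen $\psi_n$ to be logistic.
2. Moving part of the output far away shows that a network can be tested on an arbitrarily small part of the latent space.
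3. On many small cells, the logistic law forces the maxima to behave like independent Gumbel variables. This identifies the score as the log marginal likelihood.

## 6. Removing the Bias with Dithered Priors

Theorem 2 asks for a maximum that acts, on average, as an integral. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and let $\zeta_1,\zeta_2,\dots$ be independent draws from $\gamma$. The pairs $(\Gamma_k,\zeta_k)$ form a Poisson process with intensity $dt\,d\gamma$. Its void probabilities give the Gumbel-max identity

$$\Pr\Big(\max_{k\ge1}\,[u(\zeta_k)-\log\Gamma_k]\le c\Big)=\exp\big(-e^{\Lambda(u)-c}\big). \tag{4}$$

The maximum is therefore $\Lambda(u)+c_E+G$, where $c_E$ is Euler's constant and $G$ is a centered Gumbel variable. We turn this into a prior.

**Step 1: Draw and freeze one prior per observation.** For each $n$, take an independent copy $(\Gamma_{nk},\zeta_{nk})_k$, independent of the data. With $s=e^{-N}$, define the *dithered prior*

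$$\rho_n=\sum_{k=1}^N w_{nk}\,\mathcal N(c_{nk},s^2I),\qquad c_{nk}=\sqrt{1-s^2}\,\zeta_{nk},\qquad w_{nk}=\frac{\Gamma_{nk}^{-1}}{\sum_{j\le N}\Gamma_{nj}^{-1}}. \tag{5}$$

Each $\rho_n$ is a smooth positive density that does not depend on the architecture. Also $\mathbb E\rho_n=\gamma$, so averaging over the draw returns model (1) exactly.

**Step 2: Run ordinary inference.** Keep $p(W)=\mathcal N(0,\sigma_w^2I)$ on the whole weight space. Either compute a joint mode, or maximize

$$\mathrm{ELBO}=\sum_n\mathbb E_{q(W)q_n(z)}\ell_n(z,W)-D_{\rm KL}[q(W)\|p(W)]-\sum_nD_{\rm KL}[q_n\|\rho_n]$$

over diagonal Gaussians $q(W),q_1,\dots,q_N$.

**Theorem 3 (Consistency under Dithered Priors).** *Fix any architecture, ground-truth $W^*$, $\sigma_w>0$ and input law with $\mathbb E|x|^2<\infty$. Let $(\widehat q(W),\widehat q_1,\dots,\widehat q_N)$ be either the point masses at a joint mode, or a mean-field solution whose ELBO is within $1$ of the supremum. With probability taken over the data and the priors:*

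*(i) $\mathbb E_{\widehat q(W)}h^2(p_W)=O_P(\sqrt{\log N/N})$. The same bound holds for $h^2(\mathbb E_{\widehat q(W)}p_W)$.*

*(ii) For every bounded Lipschitz function $v$,*

$$\frac1N\sum_n\mathbb E_{\widehat q_n}v(x_n,z)\to\mathbb E_{x}\mathbb E_{z\sim\gamma}\,v(x,z)\quad\text{in probability}.$$

*(iii) For almost every realization of the priors, both the joint-mode scheme and the mean-field scheme are universally consistent.*

Appendix C contains the proof. Part (iii) shows that one deterministic array of priors serves all networks at once.

## 7. Discussion

**The latent prior can remove the bias.** The construction of Yacoby et al. shrinks the latent inputs toward the peak of their common Gaussian prior and compensates in the weights. Dithered priors have no common peak, and by (4) the expected reward for any change of weights is asymptotically its change in marginal likelihood.

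**A bound can be loose without being biased.** Normalizing the weights in (5) costs about $\log\log N$ per observation. This cost does not depend on $W$, so it does not move the optimum. Theorem 2 shows that a universally consistent scheme must have an asymptotically constant discrepancy of this kind.

**The modeling assumptions need not be imposed.** Yacoby et al. require the inferred latent inputs to be independent of $x$ and distributed like the original prior. Theorem 3(ii) obtains both properties, in the limit, at the unconstrained optimum.

**Limitations and future work.** Our results concern global optima, and we report no experiments. The priors (5) are very spiky, so the latent step calls for a search over components in place of gradient descent. We do not claim that the rate is optimal or that the spread of $\widehat q(W)$ is calibrated. Theorem 2 treats point estimates of the weights and demands consistency for all networks, so other priors may suffice for one particular model. Priors that are neither independent nor exchangeable, and non-Gaussian variational families, remain unclassified.

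## 8. Conclusion

For well-specified scalar-output BNN+LVs, exchangeable priors cannot repair the joint mode, but independent priors that vary across observations can. Among the schemes studied here, universal consistency holds exactly when maximization reproduces marginalization on average. Dithered priors achieve this, and they make both the joint mode and the global mean-field optimum predictively consistent.

## Appendix A. Asymptotic Bias under Exchangeable Priors

*Proof of Theorem 1.* Means, variances and covariances are empirical. Take a joint mode and put $g_n=g(z_n)$. Permute the $z_n$ so that the $g_n$ are ordered like the $y_n$. The prior is unchanged, and the likelihood does not decrease because $a\ge0$. So we still have a mode.

Let $\kappa=\frac1N\sum_n(y_n-\bar y)_+$, and let $e$ indicate the largest fraction $r\in(0,1)$ of the outputs. Then

$$\operatorname{Cov}(y,e)=r(1-r)(\bar y_{\rm top}-\bar y_{\rm bottom})\ge\kappa\operatorname{Var}(e).$$

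To see the inequality, note that either all top outputs are at least $\bar y$, which gives $\bar y_{\rm top}-\bar y\ge\kappa$, or all bottom outputs are at most $\bar y$, which gives $\bar y-\bar y_{\rm bottom}\ge\kappa$. Since $g_n=\int_0^1\mathbf 1[g_n>t]\,dt$, Jensen's inequality yields $\operatorname{Cov}(y,g)\ge\kappa\operatorname{Var}(g)$.

Almost surely, $\kappa\to\mathbb E(y-\mathbb Ey)_+\ge\mathbb E\epsilon_+>\frac13$. Also, for large $N$, the optimal intercept $\bar y-a\bar g$ lies in $[-1,1]$ for all allowed $a$. With this intercept the log-likelihood is

$$\text{const}+N\Big[a\operatorname{Cov}(y,g)-\tfrac{a^2}2\operatorname{Var}(g)\Big],$$

which is nondecreasing on $[0,\frac13]$. Both claims follow. ∎

## Appendix B. Characterization of Universally Consistent Schemes

Let $\bar{\mathcal Z}=\mathbb R^K\cup\{\infty\}$ and $\mathcal C=C(\bar{\mathcal Z})$. Both $\Psi_N$ and $\Lambda$ are monotone, convex and 1-Lipschitz in the uniform norm, and they commute with adding constants. Condition (b) therefore extends from $C_c$ to $\mathcal C$.

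### B.1 Equivalence of (b) and (c), and Sufficiency

**(b) ⇔ (c).** The measure $\nu_N=\frac1N\sum_n\widehat q_n$ satisfies $\Psi_N(u+tv)\ge\Psi_N(u)+t\nu_N(v)$. Under (b), let $N\to\infty$ and then $t\to0$ from each side. This gives $\nu_N(v)\to\int ve^{u-\Lambda(u)}d\gamma$ for $v\in C_c$, which is (c). Conversely, (c) gives convergence of the subgradients of $t\mapsto\Psi_N(tu)$. They are bounded by $\|u\|_\infty$, and integrating over $[0,1]$ gives (b).

**(b) ⇒ (a).** We first extend (b) to continuous $u$ with $-C(1+|z|^2)\le u\le0$. Let $\chi\in C_c$ take values in $[0,1]$ and equal $1$ on $\{|z|\le L\}$, where $L\ge1$. Let $\widehat q_n$ be maximizers for $\chi u$, and put $\eta_n=\widehat q_n(|z|>L)$.

If $\eta_n\le\frac12$, the Gaussian $\widehat q_n$ has fourth moment $O(L^4)$. Replacing $\chi u$ by $u$ then lowers the $n$th maximum by $O(L^2\sqrt{\eta_n})$. If $\eta_n>\frac12$, using $q_n^0$ shows that the loss is $O(1+\mathbb E_{q_n^0}|z|^2)$. By Cauchy–Schwarz, (3) and (c),

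$$0\le\Psi_N(\chi u)-\Psi_N(u)\le C'L^2\Big(\frac1N\sum_n\eta_n\Big)^{1/2}\le C'L^2\big(e^{-\Lambda(u)}\gamma(|z|>L)\big)^{1/2}+o(1).$$

Letting $N\to\infty$ and then $L\to\infty$ gives $\Psi_N(u)\to\Lambda(u)$.

We now follow Wald's argument. For compact $V\subset\mathcal W$, put $u_V(z)=\max_{W\in V}\log\phi(y-f(x,z;W))$. Evaluated at the data points, the variables $\max_q[q(u_V)+\psi_n(q)]$ are independent and bounded in size by $C(1+|x_n|^2+y_n^2+\mathbb E_{q_n^0}|z|^2)$. By (3) they are uniformly integrable on average. The weak law of large numbers and dominated convergence show that their mean tends in probability to $\mathbb E\Lambda(u_V)$.

As $V$ shrinks to a point $W$, this limit decreases to $\mathbb E\log p_W$. That value is below $\mathbb E\log p_*$ whenever $h(p_W)>0$. Cover the compact set $\{W:h(p_W)\ge\delta\}$ by finitely many sets $V$ with $\mathbb E\Lambda(u_V)<\mathbb E\log p_*$. Comparing with $V=\{W^*\}$, and using that $\log p(W)$ is bounded, proves (a).

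### B.2 Necessity

Assume (a). This subsection does not use (3).

**Step 0: A limiting proper score.** The set $\bar{\mathcal G}=\mathcal G\cup\{\delta_\infty\}$ is weakly compact on $\bar{\mathcal Z}$, because Gaussians with diverging parameters tend to $\delta_\infty$. Put $\psi_n(\delta_\infty)=-\infty$.

Identify each upper semicontinuous $\psi$ on $\bar{\mathcal G}$ having maximum $0$ with the set $\{(q,t):0\le t\le e^{\psi(q)}\}$. These sets form a compact space in the Hausdorff metric. On that space, $\max_q[q(u)+\psi(q)]$ is continuous for each $u\in\mathcal C$. Hence every subsequence has a further subsequence along which the empirical law of $\psi_1,\dots,\psi_N$ converges to the law of a random $\psi$, and

$$\Psi_N(u)\to\Psi(u):=\mathbb E\sup_q\,[q(u)+\psi(q)].$$

To prove (b), it suffices to show that $\Psi=\Lambda$ on $\mathcal C$.

For bounded $f$ on $\bar{\mathcal Z}$, define

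$$S_f(y)=\Psi\big(\log\phi(y-f)\big),\qquad p_f(y)=\int\phi(y-f)\,d\gamma .$$

Both $S_f$ and $\log p_f$ are continuous and lie between $\log\phi(|y|+\|f\|_\infty)$ and $0$.

Every continuous piecewise affine function with finitely many pieces is a ReLU network (Arora et al., 2018). A ReLU is a linear combination of two LeakyReLUs. So networks that ignore $x$ and are constant outside a compact set are dense in $\mathcal C$, and any two can be padded to a common architecture.

Take two such networks $f,g$ with $p_f\ne p_g$. Let $\mathcal W$ consist of their weights, with $f$ the truth. By Chebyshev's inequality, the normalized objective of $g$ tends in probability to $\int S_gp_f$ along our subsequence, and likewise for $f$. Thus (a) forces

$$\int S_g\,p_f\le\int S_f\,p_f. \tag{6}$$

By continuity, (6) holds for all $f,g\in\mathcal C$.

Steps 1–5 prove that

$$\int S_f\,p_f=\int p_f\log p_f\qquad\text{for all }f\in\mathcal C. \tag{7}$$

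By density, we may assume that $f$ has an atomless law under $\gamma$: add a small multiple of $e^{-|z|^2}$ to a piecewise affine approximation. The distribution function $F$ of this law is then a homeomorphism from the range of $f$ onto $[0,1]$. So $T=F\circ f$ is continuous and uniformly distributed, and $f$ is a continuous function of $T$.

In Steps 1–5 we identify sets and functions on $[0,1]$ with their pullbacks under $T$, and write $|A|$ for length. By uniform approximation, it suffices to prove (7) for step functions on equal intervals.

**Step 1: Step functions are admissible.** Call $t\in[0,1]$ *good* if, almost surely, $q\{t\}=0$ for every $q$ with $\psi(q)>-\infty$.

Let $q_0$ be a measurable maximizer of $\psi$. For all but countably many $t$, we have $q_0\{t\}=0$ almost surely. Fix such a $t$. Apply (6) with truth $0$ and continuous competitors $0\le g_j\le1$ that tend pointwise to $\mathbf 1_{\{t\}}$. Fatou's lemma gives

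$$\int\mathbb E\sup_q\big[(y-\tfrac12)\,q\{t\}+\psi(q)\big]\,\phi(y)\,dy\le0 .$$

The supremum is nonnegative, by taking $q=q_0$, so it vanishes almost everywhere. Taking $y$ large shows that $t$ is good.

Call a finite union of intervals *elementary* if its boundary points relative to $[0,1]$ are good. Almost surely, on each compact set $\{\psi\ge-C\}$, the mass of an elementary set is continuous in $q$. On the same sets, the masses of shrinking closed neighborhoods of a good point tend to zero uniformly, by Dini's theorem. Smoothing the jumps and using dominated convergence therefore extends (6) to step functions with good breakpoints.

For an elementary set $U$, define

$$M(U)=\sup_{q(U)=1}\psi(q),\qquad S_f^U(y)=\mathbb E\sup_{q(U)=1}\big[q(\log\phi(y-f))+\psi(q)\big],\qquad p_f^U=\int_U\phi(\cdot-f).$$

For a step function $u$ with good breakpoints, almost surely,

$$\sup_q\,[q(u)-Lq(U^c)+\psi(q)]\ \downarrow\ \sup_{q(U)=1}[q(u)+\psi(q)]\qquad\text{as }L\to\infty. \tag{8}$$

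Indeed, if the left side stays bounded below, its maximizers remain in a compact set $\{\psi\ge-C\}$. Any limit point has $q(U)=1$ and attains at least the limiting value.

**Step 2: Two output levels.** Let $A,B$ be disjoint elementary sets of positive length, and let $U=A\cup B$. Suppose that $M(U)$ is integrable and that

$$\int S_g^Up_f^U\le\int S_f^Up_f^U \tag{9}$$

for step functions $f,g$. So far we know this for $U=[0,1]$. The function

$$\beta(d)=\mathbb E\sup_{q(U)=1}[d\,q(A)+\psi(q)]$$

is convex and 1-Lipschitz. We claim that

$$\beta'(d)=\pi(d):=\frac{|A|e^d}{|A|e^d+|B|}. \tag{10}$$

If $g$ equals $a$ on $A$ and $b$ on $B$, then

$$S_g^U(y)=\log\phi(y-b)+\beta\big(\log\phi(y-a)-\log\phi(y-b)\big).$$

Take the truth $(a,b)=(t,-t)$ with $t>0$, and let $p=|A|\phi(\cdot-t)+|B|\phi(\cdot+t)$. Since $\beta$ is differentiable off a countable set, we may differentiate under the integral. The first-order conditions of (9) are

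$$\int(y-t)\,\beta'(2ty)\,p(y)\,dy=0,\qquad\int(y+t)\,\big(1-\beta'(2ty)\big)\,p(y)\,dy=0 .$$

Both also hold with $\pi$ in place of $\beta'$, because $\pi(2ty)p(y)=|A|\phi(y-t)$. Subtract, and substitute $w=ty$. With $k(w)=(\beta'-\pi)(2w)\,(|A|e^w+|B|e^{-w})$, we obtain

$$\int k(w)e^{-w^2/2t^2}dw=\int w\,k(w)e^{-w^2/2t^2}dw=0\qquad\text{for all }t>0 .$$

By uniqueness of Laplace transforms in the variable $w^2$, the even and odd parts of $k$ vanish almost everywhere. This proves (10).

For $U=[0,1]$ we get $\beta(d)=\log(|A|e^d+|B|)$. This has three consequences.

- $\Psi=\Lambda$ on two-valued step functions.
- Letting $d\to-\infty$ and using (8) gives, for every elementary $B$ of positive length,
$$\mathbb EM(B)=\log|B|. \tag{11}$$
- Every point $t$ is good. Indeed, for $d>0$ and $A\ni t$, we have $0\le\mathbb E\sup_q[d\,q\{t\}+\psi(q)]\le\beta(d)$, and $\beta(d)\to0$ as $|A|\to0$.

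**Step 3: Passing to a small part of the latent space.** Let $(U,V)$ and $(U',V')$ be partitions of $[0,1]$ into elementary sets of positive length. Apply (6) to $f+L\mathbf 1_V$ and $g+L\mathbf 1_{V'}$, and let $L\to\infty$. By (8),

$$S_{f+L\mathbf 1_V}(y)\to S_f^U(y),\qquad S_{f+L\mathbf 1_V}(y+L)\to S_f^V(y).$$

Each score lies between its limit and $0$, and (11) makes the limits integrable against the relevant densities. Hence

$$\int S_g^{U'}p_f^U+\int S_g^{V'}p_f^V\le\int S_f^Up_f^U+\int S_f^Vp_f^V. \tag{12}$$

Taking $U'=U$ and $g=f$ on $V$ gives (9). So (10) holds for all disjoint elementary $A,B$ of positive length.

Now fix $\theta_1,\dots,\theta_r\in\mathbb R$ and put $p=\frac1r\sum_j\phi(\cdot-\theta_j)$. Consider a step function $f$ that equals $\theta_j$ on $A_j$, where the $A_j$ are disjoint elementary sets of length $\lambda/r$ and $\lambda<1$. Let $f=0$ off their union $U$, and set $a=\int S_f^Up$. For a second such function, with values $\tilde\lambda$ and $\tilde a$, equations (11) and (12) give

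$$\tilde a-a\le\frac{1-\lambda}{\lambda}\log\frac{1-\lambda}{1-\tilde\lambda}.$$

The same inequality holds with the roles exchanged. Thus $a$ depends on the sets only through $\lambda$, and $da/d\lambda=1/\lambda$. In other words, $a(\lambda)-\log\lambda$ is constant on $(0,1)$.

**Step 4: Small cells behave like independent Gumbel variables.** Choose a closed interval that avoids $T(\infty)$. Its pullback is bounded, so any $q\in\bar{\mathcal G}$ concentrated on it is a point mass. For elementary subsets of this interval, therefore,

$$M(A\cup B)=\max\{M(A),M(B)\},\qquad\beta(d)=\mathbb E\max\{d+M(A),M(B)\}.$$

Split the interval into $m$ equal cells $A_i$, and put $X_i=M(A_i)-\log|A_i|$. By (10), $X_i-X_j$ is standard logistic for $i\neq j$. By (11), $\mathbb E\max_{i\in I}X_i=\log\#I$ for every nonempty index set $I$. Independent centered Gumbel variables $G_1,\dots,G_m$ have both of these properties too.

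Write $X_{(k)}$ for the $k$th largest value. The identities

$$\sum_{\#I=j}\max_{i\in I}X_i=\sum_k\binom{m-k}{j-1}X_{(k)},\qquad j=1,\dots,m,$$

form an invertible triangular system. Hence $\mathbb EX_{(k)}=\mathbb EG_{(k)}=:e_k$. The pairwise differences determine the expected empirical variance, and $\mathbb E\bar X=\mathbb E\bar G=0$. It follows that

$$\mathbb E\,\frac1m\sum_k(X_{(k)}-\bar X-e_k)^2=\mathbb E\,\frac1m\sum_k(G_{(k)}-\bar G-e_k)^2=:\delta_m^2 .$$

Moreover, $\delta_m^2\le\frac1m\sum_k\operatorname{Var}G_{(k)}$. This bound is half the expected squared 2-Wasserstein distance between two independent Gumbel empirical measures, so $\delta_m\to0$.

Choose distinct cells $i_1,\dots,i_r$ uniformly at random. Their ranks $k_1,\dots,k_r$ are uniform distinct indices, independent of $\psi$. For any $v\in\mathbb R^r$,

$$\Big|\mathbb E\max_j(X_{i_j}+v_j)-\mathbb E\max_j(e_{k_j}+v_j)\Big|\le r\delta_m .$$

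The same bound holds with $G$ in place of $X$, and $\mathbb E\max_j(G_{i_j}+v_j)=\log\sum_je^{v_j}$. Put $v_j=\log\phi(y-\theta_j)$ and integrate against $p$. For $\lambda=r|A_1|$, this gives

$$\Big|a(\lambda)-\log\lambda-\int p\log p\Big|\le2r\delta_m.$$

Letting $m\to\infty$ and using Step 3,

$$a(\lambda)=\log\lambda+\int p\log p\qquad\text{for all }\lambda\in(0,1). \tag{13}$$

**Step 5: Returning to the whole latent space.** Let $f_L$ equal $\theta_j$ on disjoint elementary sets of length $(1-\eta)/r$, and equal $L$ on the remainder. Put $H(L)=\int S_{f_L}p_{f_L}$. By (6), $H(L)=\max_{L'}\int S_{f_{L'}}p_{f_L}$, with the maximum attained at $L'=L$. So $H$ is locally Lipschitz, and almost everywhere

$$H'(L)=\eta\int S_{f_L}(y)\,(y-L)\,\phi(y-L)\,dy .$$

By (11), monotonicity of $\Psi$ and the two-valued case,

$$\log\big(\eta\phi(y-L)\big)\le S_{f_L}(y)\le\log\big(\eta\phi(y-L)+rp(y)\big).$$

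The lower bound is even about $L$, so it contributes nothing to $H'(L)$. Since $\log(1+t)\le\sqrt t$,

$$\int|H'(L)|\,dL\le\sqrt{\eta r}\int\sqrt{p}\ \int|w|\sqrt{\phi(w)}\,dw=O(\sqrt\eta).$$

By Step 3 and (13),

$$H(\infty)=(1-\eta)\,a(1-\eta)+\eta\log\eta+\eta\int\phi\log\phi\ \longrightarrow\ \int p\log p\qquad\text{as }\eta\to0 .$$

Finally, let $f$ take the values $\theta_j$ on $r$ equal intervals, so that $p_f=p$. Applying (6) to $f$ and $f_0$ in both directions gives $\int S_fp_f=H(0)+O(\eta)$. Letting $\eta\to0$ proves (7).

**Step 6: Identifying $\Psi$.** Fix a nonconstant $f\in\mathcal C$, and let $\Delta=S_f-\log p_f$. For $g=f+tv$ with $v\in\mathcal C$, equations (6) and (7) and convexity of the KL divergence give

$$\int(\Delta*\phi)(g)\,d\gamma=\int\Delta\,p_g\le D_{\rm KL}[p_g\|p_f]\le\tfrac12t^2\|v\|_\infty^2 .$$

The left side vanishes at $t=0$, so its derivative there is zero. Choosing $v=(\Delta*\phi)'(f)$ shows that $(\Delta*\phi)'$ vanishes on the range of $f$, which is an interval. Since $\Delta*\phi$ is analytic, it is constant.

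Gaussian convolution is injective on functions of polynomial growth, so $\Delta$ is constant. By (7), the constant is zero. Given a nonconstant $u\in\mathcal C$, take $f=\sqrt{2(\max u-u)}$ and $y=0$ to obtain $\Psi(u)=\Lambda(u)$. This proves (b), and hence (c).

**Step 7: Statements (d) and (e).** If the number of distinct regularizers were bounded along a subsequence, the limit $\psi$ would take finitely many values. This contradicts the logistic law in Step 4, which proves (d).

For (e), define $\Psi^\circ$ and $S_f^\circ\le S_f$ by restricting the supremum to point masses on $\bar{\mathcal Z}$. Let $f$ be the step function at the end of Step 5. For any $\lambda<1$, we can choose the sets of Step 3 inside its $r$ intervals and away from $T(\infty)$. This gives $\int S_f^\circ p_f\ge a(\lambda)$. By (7) and (13), $S_f^\circ=S_f$. Uniform approximation, followed by the substitution in Step 6, gives $\Psi^\circ=\Psi$ on $\mathcal C$. So for fixed $u$, some maximizer of $q(u)+\psi(q)$ is almost surely a point mass.

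The convex function $t\mapsto\max_q[q(u+tv)+\psi(q)]$ has the differentiable expectation $\Lambda(u+tv)$. It is therefore almost surely differentiable at $0$. Applying this to a countable dense set of $v$ shows that the maximizer is almost surely unique. Its mean is $e^{u-\Lambda(u)}\gamma$, so it is almost surely not $\delta_\infty$.

The set of $\psi$ that have a maximizer in $\{\operatorname{tr}\operatorname{Cov}\ge\delta\}\cup\{\delta_\infty\}$ is closed, and we have shown that it is null. The portmanteau theorem gives (e). ∎

## Appendix C. Consistency under Dithered Priors

*Proof of Theorem 3.* Constants may depend on the fixed objects in the theorem. A quantity is *polynomial* if it is $O(N^C)$ for some $C$, and *negligible* if it is $O(N^{-C})$ for every $C$.

Up to an additive constant, both objectives have the form

$$J=\sum_n\big[\mathbb E_{q(W)q_n}\ell_n-R_n(q_n)\big]-R_W .$$

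For the ELBO, $R_n$ and $R_W$ are the KL terms. For the mode, $R_n(\delta_z)=-\log[(2\pi s^2)^{K/2}\rho_n(z)]$ and $R_W=|W|^2/2\sigma_w^2$. In both cases $\ell_n\le0$ and $R_n,R_W\ge0$.

**Step 1: Each factor selects one component.** By union bounds, the following hold outside an event whose probability is summable in $N$. For all indices at most $N$, with $j\ne k$,

$$|\zeta_{nk}|\le N,\qquad N^{-3}\le\Gamma_{nk}\le2N,\qquad \big|\tfrac12(c_{nj}+c_{nk})-c_{nl}\big|>2\sqrt s .$$

On this event, $w_{nk}\ge N^{-5}/2$, and the balls $B_{nk}$ of radius $\sqrt s$ about $c_{nk}$ are disjoint for each $n$.

The choice $q=\delta_{c_{nk}}$ for the mode, or $q=\mathcal N(c_{nk},s^2I)$ for the ELBO, has $R_n(q)\le-\log w_{nk}$. Conversely, we claim that if $R_n(q)\le N^3$, then for some $k$,

$$q(B_{nk})\ge1-\text{negligible},\qquad R_n(q)\ge-\log w_{nk}-\text{negligible}. \tag{14}$$

For the mode, $R_n\ge1/(2s)$ outside the balls, and $e^{-R_n}\le w_{nk}+e^{-1/(2s)}$ on $B_{nk}$. This proves (14).

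For the ELBO, let $E$ be the complement of the balls, and let $\tau=\gamma(|z|>s^{-1/2})\le Ce^{-1/(4s)}$. Then $\rho_n(E)\le\tau$ and $\rho_n(B_{nk})\le w_{nk}+\tau$. With $H_2$ the binary entropy, every set $A$ satisfies

$$D_{\rm KL}[q\|\rho_n]\ge-q(A)\log\rho_n(A)-H_2(q(A)). \tag{15}$$

Taking $A=E$ shows that $q(E)=O(N^3s)$, which is negligible.

Gaussian measures are log-concave, meaning that $q(\frac12A+\frac12B)\ge\sqrt{q(A)q(B)}$ for convex $A,B$ (Prékopa, 1971). The ball midway between any two of the $B_{nk}$ lies in $E$. Hence at most one $B_{nk}$ has mass above $q(E)$, and that ball has mass at least $1-Nq(E)$. Applying (15) to it proves (14).

**Step 2: A uniform upper bound.** For bounded Lipschitz $v$, define

$$m_n^v(W)=\max_{k\le N}\big[\ell_n(\zeta_{nk},W)+v(x_n,\zeta_{nk})-\log\Gamma_{nk}\big]-\log p_*(y_n|x_n)-c_E .$$

Let $\bar m_n^v\ge m_n^v$ be the same expression with the maximum over all $k\ge1$. Put $p_W^v=\int\phi(y-f)e^v\,d\gamma$. For fixed $W$, identity (4) gives

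$$\bar m_n^v(W)=\log(p_W^v/p_*)(y_n|x_n)+G_n,$$

where $G_n$ is a centered Gumbel variable independent of $(x_n,y_n)$.

For $0\le\lambda\le\frac12$, we have $\mathbb Ee^{\lambda G_n}\le e^{2\lambda^2}$ and $t^\lambda\le1+2\lambda(\sqrt t-1)$. Therefore

$$\mathbb Ee^{\lambda m_n^v(W)}\le e^{2\lambda^2+\lambda b^v(W)},\qquad b^v(W)=2\,\mathbb E\big(\sqrt{p_W^v/p_*}-1\big).$$

Here $b^0(W)=-h^2(p_W)$. In general $b^v(W)\le\mathbb Ee^v-1$, where $x$ and $z\sim\gamma$ are independent. For $0<t\le2$, Chernoff's bound gives

$$\Pr\Big(\frac1N\sum_nm_n^v(W)>b^v(W)+t\Big)\le e^{-Nt^2/8}.$$

With probability tending to one, $|x_n|,|y_n|\le N$ for all $n$. On this event and that of Step 1, both $m_n^v(W)$ and $h^2(p_W)$ have polynomial Lipschitz constants on $\{|W|\le N\}$. Take a union bound over a net of polynomial size, and set $\varepsilon_N=C\sqrt{\log N/N}$ with $C$ large. With probability tending to one, for all $|W|\le N$,

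$$\frac1N\sum_nm_n^0(W)\le-h^2(p_W)+\varepsilon_N,\qquad\frac1N\sum_nm_n^v(W)\le\mathbb Ee^v-1+\varepsilon_N. \tag{16}$$

**Step 3: A lower bound at the ground-truth.** The variables $\bar m_n^0(W^*)=G_n$ have average $O_P(N^{-1/2})$. If truncation at $k\le N$ changes the maximum, then $e^{-G_n-c_E}\ge\Gamma_{nN}\,p_*(y_n|x_n)$. The left side is a standard exponential variable independent of the data. So this event has probability at most

$$\Pr(\Gamma_{nN}<N/2)+\mathbb Ee^{-Np_*(y|x)/2}=O(N^{-2/3}).$$

For the last bound, split at $|y|=N^{1/3}$. Use Chebyshev's inequality outside this range and $te^{-Nt/2}\le1/N$ inside it.

The loss from truncation is at most $-\ell_n(\zeta_{n1},W^*)$. This variable has a finite fourth moment, because $f$ is Lipschitz in $z$ uniformly in $x$. By Hölder's inequality, the expected loss is $O(N^{-1/2})$. Thus, with probability tending to one,

$$\frac1N\sum_nm_n^0(W^*)\ge-\varepsilon_N. \tag{17}$$

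**Step 4: Comparing objectives.** Put $d_n=\log p_*(y_n|x_n)+c_E-\log\sum_{j\le N}\Gamma_{nj}^{-1}$, so that

$$m_n^v(W)+d_n=\max_{k\le N}\big[\ell_n(\zeta_{nk},W)+v(x_n,\zeta_{nk})+\log w_{nk}\big].$$

As a candidate solution, give each observation its best component under $W^*$. For the weights, use $W^*$ for the mode, and $\mathcal N(W^*,N^{-C}I)$ with $C$ large for the ELBO. The candidate has $R_W=O(\log N)$, and each expected log-likelihood is within $1/N$ of its value at $(\zeta_{nk},W^*)$. The attained objective therefore satisfies

$$\widehat J\ge\sum_n\big(m_n^0(W^*)+d_n\big)-O(\log N). \tag{18}$$

Since $w_{n1}\ge1/N$, each summand is at least $\ell_n(\zeta_{n1},W^*)-\log N$. So $\widehat J\ge-CN\log N$ with probability tending to one. Every term of $J$ is nonpositive, which has two consequences.

- Each $R_n(\widehat q_n)\le N^3$, so (14) applies.
- $R_W\le CN\log N$, so $\mathbb E_{\widehat q}|W|^2=O(N\log N)$. As $\widehat q(W)$ is Gaussian or a point mass, $\widehat q(|W|>N)$ is negligible.

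Let $\tilde q$ be $\widehat q(W)$ conditioned on $|W|\le N$. Drop $-R_W$, and drop the nonpositive contributions of $\ell_n$ from outside $\{|W|\le N\}$ and the selected balls. On what remains, $\ell_n$ has polynomial size and a polynomial Lipschitz constant. By (14),

$$\widehat J+\sum_n\mathbb E_{\widehat q_n}v(x_n,z)\le\sum_n\big(\mathbb E_{\tilde q}\,m_n^v(W)+d_n\big)+o(1).$$

Combining this with (17) and (18),

$$\frac1N\sum_n\mathbb E_{\widehat q_n}v(x_n,z)\le\mathbb E_{\tilde q}\,\frac1N\sum_nm_n^v(W)+2\varepsilon_N .$$

For $v=0$, (16) gives $\mathbb E_{\tilde q}h^2(p_W)\le3\varepsilon_N$. Since $h^2$ is bounded and convex, (i) follows.

Replacing $v$ by $\pm tv$ with $t>0$ gives

$$\pm\frac1N\sum_n\mathbb E_{\widehat q_n}v(x_n,z)\le\frac{\mathbb Ee^{\pm tv}-1+3\varepsilon_N}{t}.$$

Letting $N\to\infty$ and then $t\to0$ proves (ii).

**Step 5: Frozen priors.** By Borel–Cantelli, the event of Step 1 holds for all large $N$, almost surely. For Lipschitz $u\in C_c$, the maximizers have $R_n\le\log N+2\|u\|_\infty$, so (14) gives

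$$\Psi_N(u)=\frac1N\sum_n\max_{k\le N}\big[u(\zeta_{nk})-\log(\Gamma_{nk}/\Gamma_{n1})\big]+o(1).$$

The summands are i.i.d. and bounded by $\|u\|_\infty$. By (4), their mean tends to $\Lambda(u)$. Hoeffding's inequality and Borel–Cantelli give almost sure convergence on a countable dense set of $u$. Condition (b) of Theorem 2 follows.

By (14), a minimizer of $R_n$ puts at least half its mass on a ball $B_{nk}$ with $\Gamma_{nk}\le2\Gamma_{n1}$. Its fourth moment is therefore at most

$$C\sum_{k:\,\Gamma_{nk}\le2\Gamma_{n1}}(1+|\zeta_{nk}|^4).$$

These bounds are i.i.d. across $n$, have all moments, and have a law that does not depend on $N$. The fourth-moment strong law gives (3) almost surely. Theorem 2 now yields (iii). ∎
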